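\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\mathscr{L}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Id}{\mathrm{Id}}

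\title{Sharp existence conditions for time-continuous joint image reconstruction and motion estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variational model of Chen, Gris and \"Oktem recovers a template image and its diffeomorphic motion from time-dependent data. Wei and Chen gave an existence theorem for its time-discretized version. This paper shows that the theorem does not extend to the time-continuous model, and determines the additional condition that the data must satisfy. Assume that the admissible velocity fields span all directions at every point. For forward operators uniformly bounded on $\Leb^p$, where $1<p\le N/(N-1)$, a minimizer exists for all operators and all data of class $\Leb^r$ in time, $r\ge2$, if and only if $r>2p$. For the X-ray transform in dimensions two and three, square integrability with a logarithmic weight is sufficient, whereas a Baire-generic square-integrable datum has no minimizer unless a constant image is optimal. Nonexistence also occurs for a planar scanner that takes one projection at a time, for suitable velocity spaces and a small total variation weight. In all these cases the edges of the template force the optimal velocity out of $\Leb^2$ at the final time. A minimizer always exists in a larger, weighted space.
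\end{abstract}

\noindent\textbf{Keywords.} Spatiotemporal imaging, joint image reconstruction and motion estimation, time-continuous model, nonexistence of minimizers, total variation, X-ray transform

\section{Introduction}

Tomography of a beating heart or a breathing lung has to recover an image and its motion from the same measurements. The model of Chen, Gris and \"Oktem \cite{CGO} (see also the survey \cite{HOS}) describes the object as a template $I$ carried by the flow $\phi^{\bv}_t$ of a velocity field $\bv$. With a quadratic data term and total variation (TV) regularization, it reads
\begin{equation}\label{model}
\min_{\substack{I\in BV(\Omega)\cap\Leb^\infty(\Omega)\\ \bv\in\Leb^2([0,1];\V)}}\ \int_0^1\Big(\big\|\T_t\big(I\circ(\phi^{\bv}_t)^{-1}\big)-g_t\big\|^2+\mu_2\int_0^t\|\bv_\tau\|_\V^2\,d\tau\Big)dt+\mu_1\TV(I).
\end{equation}
Here $\Omega\subset\R^N$, $\V$ is an admissible Hilbert space of vector fields, $\T_t$ is the forward operator and $g_t$ is the datum at time $t$. In the time-discretized version, the outer integral is replaced by an average over the gates $t_i=i/T$, $1\le i\le T$.

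Existence has been studied for several related problems. Diffeomorphic matching of a given template was treated in \cite{DGM}, and its extension to indirect observations in \cite{CO}. Optimal control of the transport equation with a given initial image was analyzed in \cite{CL,HC}. The authors of \cite{BDS} proved existence for a time-continuous optical flow model, with bounds on the velocity and its divergence. For the model \eqref{model}, Wei and Chen \cite{WC} gave an existence theorem for the time-discretized version. It allows arbitrary data and operators bounded on $\Leb^p(\Omega)$, $1\le p<N/(N-1)$, that do not all annihilate constants.

None of these results covers \eqref{model}. Its kinetic term equals $\mu_2\int_0^1(1-t)\|\bv_t\|_\V^2dt$, which does not control the norm of $\Leb^2([0,1];\V)$. The vanishing weight is deliberate. In \cite[Section 3.3.2]{CGO}, the optimality condition for a differentiable template expresses $\bv_t$ as the average of a force over $[t,1]$, and this is used to argue that the final velocity is well defined and need not vanish. By Hardy's inequality, the same formula suggests that square-integrable data give a square-integrable velocity. However, the force contains the gradient of the image, which is only a measure when the image has edges.

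\textbf{Contributions.} We determine how far the theorem of \cite{WC} extends to continuous time. The operators are uniformly bounded on $\Leb^p(\Omega)$ with $p\le N/(N-1)$ and do not annihilate constants at almost every time. The negative results assume that the fields of $\V$ span $\R^N$ at every point of $\Omega$.
\begin{enumerate}[(1)]
\item A summability condition on the mass of $g$ near $t=1$ gives existence (Theorem~\ref{exist}), and it is sharp (Theorem~\ref{sharp}). In particular, for $p>1$ and $r\ge2$, existence holds for all operators and all data of class $\Leb^r$ in time exactly when $r>2p$. For $p=1$, square integrability suffices.
\item For the X-ray transform with $N=2,3$, a minimizer exists if $\int_0^1\|g_t\|^2\log\frac{e}{1-t}\,dt<\infty$. For a Baire-generic square-integrable datum, either a constant image is optimal or there is no minimizer (Corollary~\ref{generic}). In the latter case the optimal velocities of the time-discretized problems, with data averaged over each gate, diverge in norm as $T\to\infty$ (Corollary~\ref{gates}).
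\item Consider a rotating planar scanner that takes one projection at a time. If $\mathscr C_c^\infty\subset\V\hookrightarrow\mathscr C_0^2$ and $\mu_1$ is small, then generic data near the exact sinogram of a disc at rest have no minimizer (Theorem~\ref{scanner}).
\end{enumerate}

The main difficulty is that the problem is nonconvex and the template is unknown. A counterexample must control every global minimizer, although the optimal template may lose its edges when the datum is perturbed. We therefore construct the datum from an auxiliary problem that rewards motion and has a data term of finite rank. The true functional touches the auxiliary one from above, and every optimal velocity can then be paired with a piecewise constant template.

Several ingredients come from earlier work. The reduction to piecewise constant templates is a form of the representer theorems in \cite{Boyer,BC}. Selecting minimizers by a small linear perturbation is in the spirit of \cite{Stegall}. Our bound on the template adapts the equi-integrability argument of \cite{BIM}. The logarithmic failure of $H^{1/2}$ regularity at an edge, and its relation to projections, appear in \cite{FJ}.

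\textbf{Outline.} Section~\ref{sec2} collects preliminaries and states the problem. Section~\ref{sec3} studies a relaxed problem and the transport of edges. Existence is proved in Section~\ref{sec4} and nonexistence in Section~\ref{sec5}.

\section{Mathematical preliminaries}\label{sec2}

Throughout, $\Omega\subset\R^N$ is a bounded connected Lipschitz domain, $N\ge2$ and $N'\triangleq N/(N-1)$. Functions on $\Omega$ are extended by zero when needed. The positive constants $c,C$ may change from line to line, and $\simeq$ denotes a two-sided bound.

\subsection{Space of $BV$ functions}

Write $\TV(u)\triangleq|Du|(\Omega)$ and $\Per(E)\triangleq\TV(1_E)$. We use the following facts from \cite{AFP}. Bounded sequences in $BV(\Omega)$ have weakly$^\star$ convergent subsequences, which converge in $\Leb^1$, and $\TV$ is lower semicontinuous along them. The Poincar\'e inequality
\begin{equation}\label{poincare}
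\|u\|_{\Leb^{N'}}\le C\,\TV(u)
\end{equation}
holds if $u$ has mean zero or vanishes on at least half of $\Omega$. The coarea formula states that $\TV(u)=\int_\R\Per(\{u>s\})\,ds$. If $u\in BV(\Omega)$ takes finitely many values, then $Du$ is concentrated on countably many $\mathscr C^1$ hypersurfaces.

We will combine the coarea formula with a classical fact on barycenters.

\begin{lemma}[\cite{Richter}]\label{richter}
The mean of an integrable map from a probability space to a finite-dimensional vector space is a convex combination of finitely many of its values.
\end{lemma}

\subsection{Flow of diffeomorphisms}

Let $\mathscr C_0^k$ be the closure of $\mathscr C_c^\infty(\Omega,\R^N)$ in the $\mathscr C^k$ norm.

\begin{definition}
A Hilbert space $\V$ is admissible if it is continuously embedded in $\mathscr C_0^1$. It is nondegenerate if $\{\bw(x):\bw\in\V\}=\R^N$ for every $x\in\Omega$.
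\end{definition}

For example, $H_0^s(\Omega,\R^N)$ has both properties when $s>N/2+1$. We always assume that $\V$ is admissible, and write $\Leb^q_\V\triangleq\Leb^q([0,1];\V)$. Let $\phi^{\bv}_{s,t}$ be the flow of $\bv$ from time $s$ to time $t$, and put $\phi_t^{\bv}\triangleq\phi^{\bv}_{0,t}$.

\begin{theorem}[\cite{Younes}]\label{flow}
If $\ell=\int_s^t\|\bv_\tau\|_\V d\tau<\infty$, then $\phi^{\bv}_{s,t}$ is a $\mathscr C^1$ diffeomorphism of $\R^N$, equal to the identity outside $\Omega$, and
\[
\|(\phi^{\bv}_{s,t})^{\pm1}-\Id\|_{\mathscr C^1}\le C\ell e^{C\ell}.
\]
It is a $\mathscr C^2$ diffeomorphism if $\V\hookrightarrow\mathscr C^2_0$. Weak convergence of velocities in $\Leb^2([s,t];\V)$ implies uniform convergence of these maps and their inverses.
\end{theorem}

For $I\in BV(\Omega)$, we call $f_t\triangleq I\circ(\phi_t^{\bv})^{-1}$ the frames of $(I,\bv)$. They satisfy
\begin{equation}\label{transport}
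f_t-f_s=-\int_s^t\bv_\tau\cdot Df_\tau\,d\tau,\qquad
\int_\Omega\zeta\,dDf_t=\int_\Omega(\zeta\circ\phi_t^{\bv})\operatorname{cof}\nabla\phi_t^{\bv}\,dDI.
\end{equation}
The first identity is between measures, and in the second $\zeta$ is bounded and continuous. Both follow from the chain rule for smooth $I$, and by approximation in general.

\subsection{Problem setting}

Let $\mu_1,\mu_2>0$, let $\Y$ be a real separable Hilbert space, and let $g\in\Hs\triangleq\Leb^2([0,1];\Y)$. Our standing assumptions on the linear operators $\T_t:\Leb^p(\Omega)\to\Y$, where $1\le p\le N'$, are as follows: $t\mapsto\T_tu$ is measurable for every $u$, $\sup_t\|\T_t\|<\infty$, and $\T_t1\ne0$ on a set of times of positive measure. Define
\[
F(I,\bv)_t\triangleq\T_tf_t,\qquad \E(\bv)\triangleq\int_0^1(1-t)\|\bv_t\|^2_\V dt,\qquad \mathcal R(I,\bv)\triangleq\mu_1\TV(I)+\mu_2\E(\bv).
\]
Problem \eqref{model} is to minimize
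\[
\J(I,\bv)\triangleq\|F(I,\bv)-g\|_\Hs^2+\mathcal R(I,\bv)
\]
over $\X\times\Leb^2_\V$, where $\X\triangleq BV(\Omega)\cap\Leb^\infty(\Omega)$.

\begin{definition}
Let $\W$ be the Hilbert space of velocities with $\E(\bv)<\infty$. A relaxed minimizer is a minimizer of $\J$ over $BV(\Omega)\times\W$. A datum $g$ is trivial if a constant template with zero velocity solves \eqref{model}.
\end{definition}

If $I\in\X$ and $F(I,0)$ is not a multiple of $F(1,0)$, then $g=\lambda F(I,0)$ is nontrivial for large $\lambda$. Indeed, $\J(\lambda I,0)=O(\lambda)$, while constant templates cost at least $c\lambda^2$.

We measure differences of frames in one of the following norms $\|\cdot\|_*$, each with an associated modulus $\omega$:
\begin{equation}\label{table}
\begin{array}{c|cccc}
\|\cdot\|_*&\Leb^p&H^{-\sigma},\ 0\le\sigma<\frac12&H^{-1/2}&H^{-\sigma},\ \sigma>\frac12\\[1mm]\hline
\omega(\delta)&\delta^{1/p}&\delta^{\sigma+1/2}&\delta\sqrt{\log(e+1/\delta)}&\delta\rule{0pt}{4.5mm}
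\end{array}
\end{equation}
The Sobolev norms are taken on $\R^N$. Let $\Delta$ be the inverse of the increasing function $\delta\mapsto\delta^2/\omega(\delta)$, with $\Delta(0)=0$. For $\lambda\ge1$,
\begin{equation}\label{scaling}
\Delta(a)^2=a\,\omega(\Delta(a)),\qquad\lambda^{1/2}\omega(\delta)\le\omega(\lambda\delta)\le\lambda\omega(\delta),\qquad\Delta(\lambda a)\le\lambda\Delta(a).
\end{equation}
Thus $\Delta$ is continuous and subadditive, and $\Delta(a)\le Ca^{2/3}$ for $a\le1$. If $\omega(\delta)=\delta^\alpha$, then $\Delta(a)=a^{1/(2-\alpha)}$. In the logarithmic case, $\Delta(a)^2\simeq a^2\log(e+1/a)$. Finally, put
\[
\tau_j\triangleq1-2^{-j},\qquad A_j\triangleq[\tau_j,\tau_{j+1}),\qquad a_j(g)\triangleq\int_{A_j}\|g_t\|_\Y dt\qquad(j\ge0).
\]

\section{The relaxed problem and the transport of edges}\label{sec3}

\subsection{Existence and stability of relaxed minimizers}

The Cauchy--Schwarz inequality gives
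\begin{equation}\label{CS}
\Big(\int_s^t\|\bv_\tau\|_\V d\tau\Big)^2\le\log\frac{1-s}{1-t}\int_s^t(1-\tau)\|\bv_\tau\|_\V^2d\tau.
\end{equation}
Hence, on a bounded subset of $\W$, the Jacobians of $(\phi_t^{\bv})^{\pm1}$ are bounded by a function
\[
m(t)=C\exp\big(C|\log(1-t)|^{1/2}\big)\ge1.
\]
Since $m\in\Leb^2(0,1)$, we have $\|F(I,\bv)\|_\Hs\le C\|I\|_{\Leb^{N'}}$ on such a set.

We say that $(I_n,\bv_n)$ converges to $(I,\bv)$ if $I_n\to I$ weakly$^\star$ in $BV(\Omega)$ and $\bv_n\to\bv$ weakly in $\W$. The frames then converge in $\Leb^1$ for each $t<1$, by Theorem~\ref{flow} and approximation of $I$ by continuous functions. They are bounded by $Cm(t)$ in $\Leb^{N'}$. Dominated convergence shows that $F(I_n,\bv_n)\to F(I,\bv)$ weakly in $\Hs$, so each term of $\J$ is lower semicontinuous. If $\{I_n\}$ is also bounded in $\Leb^\infty$, then $F(I_n,\bv_n)$ converges strongly in $\Leb^r([0,1];\Y)$ for every $r<\infty$.

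\begin{proposition}[Relaxed minimizers]\label{relaxed}
\begin{enumerate}[(i)]
\item A relaxed minimizer exists for every $g\in\Hs$.
\item Suppose that $g^n\to g$ in $\Hs$ and $\sup_t\|\T^n_t-\T_t\|\to0$. Let $(I_n,\bv_n)$ be relaxed minimizers for $(\T^n,g^n)$. Then $\limsup_n(\|I_n\|_{\Leb^\infty}+\mathcal R(I_n,\bv_n))<\infty$, and a subsequence converges to a relaxed minimizer for $(\T,g)$.
\item Every relaxed minimizer belongs to $\X\times\Leb^1_\V$.
\item The two problems have the same infimum. The solutions of \eqref{model} are exactly the relaxed minimizers with $\bv\in\Leb^2_\V$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) A bound on $\J$ bounds $\TV(I)$, $\E(\bv)$ and $F(I,\bv)$. Let $\bar I$ be the mean of $I$. By \eqref{poincare}, $\bar IF(1,0)=F(I,\bv)-F(I-\bar I,\bv)$ is bounded in $\Hs$, so $\bar I$ is bounded. Compactness and lower semicontinuity give a minimizer.

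(ii) Denote the corresponding maps by $F^n$ and $\J^n$. Since $\J^n(I_n,\bv_n)\le\|g^n\|_\Hs^2$, the same bounds hold, and a subsequence converges to some $(I,\bv)$. For every competitor $(\tilde I,\tilde\bv)$,
\[
\J(I,\bv)\le\liminf_n\J^n(I_n,\bv_n)\le\limsup_n\J^n(I_n,\bv_n)\le\J(\tilde I,\tilde\bv).
\]
Thus $(I,\bv)$ is a relaxed minimizer and the minimal values converge. Each lower semicontinuous term must then converge. Hence $z^n\triangleq F^n(I_n,\bv_n)-g^n$ converges strongly in $\Hs$ to $z\triangleq F(I,\bv)-g$.

Suppose that the $\Leb^\infty$ bound fails. We may extract the subsequence so that $\|I_n\|_{\Leb^\infty}>k_n$ for some $k_n\to\infty$. Put $G_n=\{|I_n|>k_n\}$ and $u_n=I_n-\max(-k_n,\min(I_n,k_n))$. Then $u_n\ne0$ and $|G_n|\to0$. By the coarea formula, $\TV(I_n-su_n)=\TV(I_n)-s\TV(u_n)$ for $0\le s\le1$. Minimality, as $s\downarrow0$, yields
\[
\mu_1\TV(u_n)\le2|\langle z^n,F^n(u_n,\bv_n)\rangle_\Hs|
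\le2\|u_n\|_{\Leb^{N'}}\Big(o(1)+\int_0^1m(t)\|\T_t^*z_t\|_{\Leb^N(\phi_t^{\bv_n}(G_n))}dt\Big).
\]
The integral tends to zero by dominated convergence, because $|\phi_t^{\bv_n}(G_n)|\le m(t)|G_n|$. This contradicts \eqref{poincare}.

(iii) Applying (ii) to a constant sequence gives $I\in\Leb^\infty$. Put $e_j\triangleq\int_{\tau_j}^1(1-t)\|\bv_t\|_\V^2dt$. Comparison with the stopped velocity $\bv1_{[0,\tau_j]}$ gives
\begin{equation}\label{stop}
\begin{aligned}
\mu_2e_j&\le\int_{\tau_j}^1\big(\|\T_tf_{\tau_j}-g_t\|^2-\|\T_tf_t-g_t\|^2\big)dt\\
&\le C\int_{\tau_j}^1(1+\|g_t\|)\,\|\T_t(f_t-f_{\tau_j})\|\,dt\le C2^{-j/2}.
\end{aligned}
\end{equation}
By \eqref{CS}, $\int_{A_j}\|\bv_t\|_\V dt\le\sqrt{e_j}$, which is summable.

(iv) The pairs $(I,\bv1_{[0,\tau_j]})$ belong to $\X\times\Leb^2_\V$. By \eqref{stop}, their values tend to the relaxed minimum. The second assertion follows from this and (iii).
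\end{proof}

A relaxed minimizer with a constant template has zero velocity. It follows from (ii) and (iv) that the nontrivial data form an open set.

\begin{remark}
The proof in \cite[Section 4]{WC} bounds the $\Leb^\infty$ norm of a mean-zero function by its total variation, which is not valid for $N\ge2$. The existence statement there is nevertheless correct. The proof of (i) and the truncation argument in (ii) apply with sums in place of time integrals, and the discrete kinetic term is coercive on $\Leb^2_\V$.
\end{remark}

\subsection{Modulus of continuity of the transport}

The next two lemmas show that the moduli in \eqref{table} are valid for all templates in $\X$ and are attained at edges.

\begin{lemma}\label{upper}
Let $(I,\bv)\in\X\times\Leb^1_\V$. There is $C$, depending on this pair, such that
\[
\|f_t-f_s\|_*\le C\,\omega(\ell),\qquad\text{where }\ell=\int_s^t\|\bv_\tau\|_\V d\tau,\quad0\le s\le t\le1.
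\]
\end{lemma}

\begin{proof}
The frames are uniformly bounded in $BV(\R^N)\cap\Leb^\infty(\R^N)$, so we may assume $\ell\le1$. By \eqref{transport}, $\|f_t-f_s\|_{\Leb^1}\le C\ell$. Interpolation with $\Leb^\infty$ settles the case of $\Leb^p$.

Every $u\in BV(\R^N)\cap\Leb^\infty(\R^N)$ satisfies $\|u(\cdot+h)-u\|_{\Leb^2}^2\le2|h|\|u\|_{\Leb^\infty}|Du|(\R^N)$. Averaging over $|h|\le1/R$ and using Plancherel's theorem, we obtain
\[
\int_{|\xi|\ge R}|\hat u|^2d\xi\le CR^{-1}\|u\|_{\Leb^\infty}|Du|(\R^N).
\]
Apply this first to $f_s$ and $f_t$. Then apply it to $f_\tau\bv_\tau$, using \eqref{transport} and $\bv\cdot Df=\operatorname{div}(f\bv)-f\operatorname{div}\bv$. The two estimates give
\[
\int_{R\le|\xi|\le2R}|\hat f_t-\hat f_s|^2d\xi\le C\min(R^{-1},\ell^2R),\qquad R\ge1.
\]
The frequencies $|\xi|\le1$ contribute at most $C\ell^2$. Multiplying by $R^{-2\sigma}$ and summing over dyadic $R$ gives $C\omega(\ell)^2$.
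\end{proof}

\begin{lemma}\label{lower}
Let $\V$ be nondegenerate, and let $u\in BV(\Omega)$ be nonconstant with finitely many values. Let $\|\cdot\|_*$ be the norm of $\Leb^p$ with $p>1$, or of $H^{-\sigma}$ with $0\le\sigma\le\frac12$. Then there are $c>0$ and a unit vector $\bw\in\V$, with flow $\psi_s$, such that
\[
\|u\circ\psi_\delta^{-1}-u\|_*\ge c\,\omega(\delta)\qquad\text{for all small }\delta>0.
\]
\end{lemma}

\begin{proof}
Choose a countable subset of $\V$ that is dense in the uniform norm. Its values span $\R^N$ at each point, so $\bw\cdot Du\ne0$ for one of its elements. After normalizing $\bw$ and possibly changing its sign, we find a compact set $K\subset\Omega$, contained in a $\mathscr C^1$ hypersurface, with $(\bw\cdot Du)(K)<0$. Define
\[
\zeta_h(x)\triangleq\min\Big\{1,\Big(2-\frac{\operatorname{dist}(x,K)}{h\|\bw\|_{\Leb^\infty}}\Big)_+\Big\}.
\]
For small $h$, its support has measure at most $Ch$, and $\|\zeta_h\|_{H^1}^2\le C/h$.

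Put $U=u\circ\psi_\delta^{-1}-u$. Since $\bw\circ\psi_s=(\nabla\psi_s)\bw$, the identities \eqref{transport} give
\[
\int\zeta_hU\,dx=-\int_0^\delta\!\!\int(\zeta_h\circ\psi_s)\det\nabla\psi_s\ \bw\cdot dDu\,ds.
\]
For $0\le s\le h$, the function $\zeta_h\circ\psi_s$ equals one on $K$ and vanishes outside a $Ch$-neighborhood of $K$. The inner integral therefore tends to $(\bw\cdot Du)(K)$ as $h\to0$, uniformly in these $s$. Hence, for some $h_0>0$,
\begin{equation}\label{pairing}
\int\zeta_hU\,dx\ge c\,\delta\qquad\text{whenever }\delta\le h\le h_0.
\end{equation}
We have $\|\zeta_\delta\|_{\Leb^{p/(p-1)}}\le C\delta^{1-1/p}$ and, by interpolation, $\|\zeta_\delta\|_{H^\sigma}\le C\delta^{1/2-\sigma}$. Duality proves the claim for $\Leb^p$ and for $\sigma<\frac12$.

For $\sigma=\frac12$, let $\zeta$ be the sum of the $\zeta_h$ over the $k\simeq\log(1/\delta)$ dyadic numbers $h\in[\delta,h_0]$. For $h\le h'$,
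\[
|\langle\zeta_h,\zeta_{h'}\rangle_{H^{1/2}}|\le\|\zeta_h\|_{\Leb^2}\|\zeta_{h'}\|_{H^1}\le C(h/h')^{1/2}.
\]
Thus $\|\zeta\|_{H^{1/2}}\le C\sqrt k$, while $\int\zeta U\,dx\ge ck\delta$ by \eqref{pairing}. Duality completes the proof.
\end{proof}

\section{Existence of a minimizer}\label{sec4}

\begin{theorem}[Existence criterion]\label{exist}
Assume that $\|\T_tu\|_\Y\le C\|u\|_*$ for all $t$ and all $u\in\Leb^\infty(\Omega)$, for a norm in \eqref{table}. If $g\in\Hs$ and
\begin{equation}\label{criterion}
\sum_{j\ge0}2^j\Delta\big(a_j(g)\big)^2<\infty,
\end{equation}
then every relaxed minimizer solves \eqref{model}. In particular, \eqref{model} has a solution.
\end{theorem}

\begin{proof}
Let $(I,\bv)$ be a relaxed minimizer and put $b_k=2^{-k}+a_k(g)$. For $t\in A_k$ and $k\ge j$, \eqref{CS} gives $\int_{\tau_j}^t\|\bv_\tau\|_\V d\tau\le(k-j+1)\sqrt{e_j}$. By \eqref{stop}, Lemma~\ref{upper} and \eqref{scaling},
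\[
e_j\le C\,\omega(\sqrt{e_j})\sum_{k\ge j}(k-j+1)b_k.
\]
The definition and the subadditivity of $\Delta$ now yield
\[
2^{j/2}\sqrt{e_j}\le C\sum_{k\ge j}(k-j+1)2^{-(k-j)/2}\cdot2^{k/2}\Delta(b_k).
\]
Young's convolution inequality gives
\[
\int_0^1\|\bv_t\|_\V^2dt\le\sum_j2^{j+1}e_j\le C\sum_k2^k\Delta(b_k)^2\le C\sum_k\Big(2^{-k/3}+2^k\Delta(a_k(g))^2\Big)<\infty.
\]
The conclusion follows from Proposition~\ref{relaxed}.
\end{proof}

\begin{corollary}\label{suff}
Problem \eqref{model} has a solution in each of the following cases.
\begin{enumerate}[(i)]
\item $g\in\Leb^r([0,1];\Y)$ with $r>2p$; or $p=1$ and $g\in\Hs$.
\item $\|\T_tu\|\le C\|u\|_{H^{-\sigma}}$ with $0\le\sigma<\frac12$, and $g\in\Leb^r([0,1];\Y)$ with $r>4/(1+2\sigma)$.
\item $\|\T_tu\|\le C\|u\|_{H^{-1/2}}$ and $\int_0^1\|g_t\|^2\log\frac e{1-t}\,dt<\infty$.
\item $\|\T_tu\|\le C\|u\|_{H^{-\sigma}}$ with $\sigma>\frac12$, and $g\in\Hs$.
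\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $\omega(\delta)=\delta^\alpha$. H\"older's inequality gives $a_j(g)\le C2^{-j(1-1/r)}$, so \eqref{criterion} holds if $r>2/\alpha$. For $\alpha=1$ it holds for every $g\in\Hs$, since $2^ja_j(g)^2\le\int_{A_j}\|g_t\|^2dt$. In case (iii), use this last inequality together with $\Delta(a)^2\le\Delta(a+2^{-j})^2\le C(j+1)(a+2^{-j})^2$.
\end{proof}

\section{Nonexistence of a minimizer}\label{sec5}

\subsection{Construction of the data}\label{construction}

Fix $2\le r<\infty$, a nontrivial datum $\bar g\in\Leb^r([0,1];\Y)$, and numbers $a_j\ge0$ such that
\begin{equation}\label{Lr}
\sum_j2^{(r-1)j}a_j^r<\infty.
\end{equation}
This means that the function equal to $2^ja_j$ on $A_j$ belongs to $\Leb^r(0,1)$. In particular, $a_j\le C2^{-j/2}$.

Split $A_j$ into consecutive intervals $A_j^1,\dots,A_j^4$ of length $2^{-j-3}$. For a function $f$ of time, let $[f]_j$ be its mean over $A_j^4$ minus its mean over $A_j^2$. Given a large integer $n$, we measure the motion during $A_j$ in one of two ways:
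\begin{enumerate}[(a)]
\item $\Gamma_j(I,\bv)\triangleq\|S_j[F(I,\bv)]_j\|_\Y$, where the $S_j$ are given linear contractions of $\Y$;
\item $\Gamma_j(I,\bv)\triangleq n^{-1}\|[f]_j\|_{\Leb^p}$. Here we first replace $\Y$ by $\Y\oplus\R$, giving $\T_t$ and $\bar g$ the last component zero.
\end{enumerate}

By Proposition~\ref{relaxed}(ii), there is $M>1$ with the following property. For all operators and data sufficiently close to $(\T,\bar g)$, every relaxed minimizer satisfies
\begin{equation}\label{slack}
0<\TV(I)\le M-1,\qquad\|I\|_{\Leb^\infty}\le M-1,\qquad\E(\bv)\le M-1.
\end{equation}
Let $\K$ be the set of pairs with $\TV(I)\le M$, $\|I\|_{\Leb^\infty}\le M$ and $\E(\bv)\le M$. It is sequentially compact, and $F(\K)$ is compact in $\Leb^r([0,1];\Y)$.

Fix an orthonormal basis of $\Y$. Consider the functions that are constant on dyadic intervals of length $2^{-n}$, vanish on $[\tau_n,1]$, and take values in the span of the first $n$ basis vectors. Let $\Pi_n$ be the orthogonal projection of $\Hs$ onto this finite-dimensional space. The $\Pi_n$ are contractions of $\Leb^r([0,1];\Y)$ and converge to the identity uniformly on its compact subsets. Define the auxiliary functional
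\[
\widehat\J(I,\bv)\triangleq\|\Pi_n(F(I,\bv)-\bar g)\|_\Hs^2-\sum_{j\ge n}a_j\Gamma_j(I,\bv)+\mathcal R(I,\bv).
\]
The $\Gamma_j$ are continuous and uniformly bounded on $\K$. Hence $\widehat\J$ has a minimizer $(I^*,\bv^*)$ on $\K$.

In case (a), let $y_j'$ be a unit vector norming $S_j[F(I^*,\bv^*)]_j$, and put $y_j=S_j^*y_j'$ and $\T^n=\T$. In case (b), let $k_j$ be a unit vector of $(\Leb^p)^*$ norming $[f^*]_j$, where $f^*$ denotes the frames of $(I^*,\bv^*)$. Put $y_j=(0,1)$, and obtain $\T_t^n$ from $\T_t$ by setting its last component equal to $n^{-1}\langle k_j,\cdot\rangle$ for $t\in A_j$, $j\ge n$.

In both cases, the map $F^n$ associated with $\T^n$ satisfies $\Pi_nF^n=\Pi_nF$ and
\begin{equation}\label{norming}
\langle y_j,[F^n(I,\bv)]_j\rangle\le\Gamma_j(I,\bv)\quad(j\ge n),\qquad\text{with equality at }(I^*,\bv^*).
\end{equation}
We define the datum by
\begin{equation}\label{datum}
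\rho\triangleq\sum_{j\ge n}2^{j+2}a_j\big(1_{A_j^4}-1_{A_j^2}\big)y_j,\qquad
g^n\triangleq\Pi_n\bar g+(\Id-\Pi_n)F^n(I^*,\bv^*)+\rho,
\end{equation}
and put
\[
\widetilde\J(I,\bv)\triangleq\|\Pi_n(F(I,\bv)-\bar g)\|_\Hs^2-2\langle\rho,F^n(I,\bv)\rangle_\Hs+\mathcal R(I,\bv).
\]

\begin{lemma}\label{touch}
We have $g^n\to\bar g$ in $\Leb^r([0,1];\Y)$, and $a_j(g^n)\le a_j+C2^{-j}$ for $j\ge n$. For large $n$, every relaxed minimizer $(I,\bv)$ for $(\T^n,g^n)$ satisfies \eqref{slack} and
\[
\widetilde\J(I,\bv)=\min_\K\widetilde\J=\min_\K\widehat\J.
\]
\end{lemma}

\begin{proof}
The convergence follows from \eqref{Lr}, the compactness of $F(\K)$ and the bound $\|\T^n_t-\T_t\|\le1/n$. It implies \eqref{slack} for large $n$. On $[\tau_n,1]$ we have $g^n=F^n(I^*,\bv^*)+\rho$, which gives the bound on $a_j(g^n)$.

Since $2\langle\rho,F^n\rangle_\Hs=\sum_{j\ge n}a_j\langle y_j,[F^n]_j\rangle$, \eqref{norming} shows that $\widetilde\J\ge\widehat\J$ on $\K$, with equality at $(I^*,\bv^*)$. Since $\Pi_n\rho=0$, the functional for $(\T^n,g^n)$ is
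\[
\J^n(I,\bv)=\widetilde\J(I,\bv)+\big\|(\Id-\Pi_n)\big(F^n(I,\bv)-F^n(I^*,\bv^*)\big)\big\|_\Hs^2+c_n,
\]
with $c_n$ independent of $(I,\bv)$. A relaxed minimizer lies in $\K$ and therefore satisfies
\[
\min_\K\widehat\J\le\min_\K\widetilde\J\le\widetilde\J(I,\bv)\le\J^n(I,\bv)-c_n\le\J^n(I^*,\bv^*)-c_n=\min_\K\widehat\J.\qedhere
\]
\end{proof}

From now on, fix such an $n$ and an arbitrary relaxed minimizer $(I,\bv)$ for $(\T^n,g^n)$. Constants may depend on these choices. Put
\[
E_s\triangleq\{I>s\},\qquad I_s\triangleq M(2\cdot1_{E_s}-1),\qquad L_j\triangleq\int_{\tau_j}^1\|\bv_t\|_\V dt.
\]
Proposition~\ref{relaxed}(iii) gives $L_j\to0$. We next replace the template by one with edges, keeping the velocity.

\begin{lemma}\label{simple}
Let $\Sigma\subset(-M,M)$ have full measure, and let $\Sigma_0\subset\Sigma$ have positive measure. There is a finite convex combination $I'=\sum_i\lambda_iI_{s_i}$, with $\lambda_i>0$, $s_i\in\Sigma$ and $s_1\in\Sigma_0$, such that $I'$ is nonconstant and $(I',\bv)$ minimizes $\widehat\J$ on $\K$.
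\end{lemma}

\begin{proof}
We may assume that $\TV(I_s)<\infty$ for $s\in\Sigma$. The mean of $I_s$ over $\Sigma$ is $I$, and the mean of $\TV(I_s)$ is $\TV(I)$. Apply Lemma~\ref{richter} to
\[
s\longmapsto\big(\Pi_nF(I_s,\bv),\ \langle\rho,F^n(I_s,\bv)\rangle_\Hs,\ \TV(I_s),\ 1_{\Sigma_0}(s)\big).
\]
The last component ensures that one of the selected levels lies in $\Sigma_0$. The resulting combination $I'$ leaves the first two terms of $\widetilde\J$ unchanged, and $\TV(I')\le\TV(I)$. Thus $(I',\bv)\in\K$ and
\[
\widehat\J(I',\bv)\le\widetilde\J(I',\bv)\le\widetilde\J(I,\bv)=\min_\K\widehat\J.
\]
Equality holds throughout, so $\TV(I')=\TV(I)>0$.
\end{proof}

Let $u\triangleq I'\circ(\phi_1^{\bv})^{-1}$. For $j\ge n$, $\delta\ge0$ and a unit vector $\bw\in\V$ with flow $\psi_s$, define a competitor $\bv^{j,\delta}$ as follows. It equals $\bv$ on $[0,\tau_j]$. On $A_j^1$ it traverses the whole remaining path of $\bv$, reparametrized at constant speed. It equals $2^{j+3}\delta\bw$ on $A_j^3$, and zero at all other times. The frames of $(I',\bv^{j,\delta})$ are then $u$ on $A_j^2$ and $u\circ\psi_\delta^{-1}$ on $A_j^4$.

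\begin{lemma}\label{compare}
If $8(L_j^2+\delta^2)\le1$, then
\[
a_j\Gamma_j(I',\bv^{j,\delta})\le8\mu_2(L_j^2+\delta^2)+\sum_{k\ge j}a_k\Gamma_k(I',\bv).
\]
\end{lemma}

\begin{proof}
We have $\E(\bv^{j,\delta})\le\E(\bv)+8(L_j^2+\delta^2)$, so $(I',\bv^{j,\delta})\in\K$ by \eqref{slack}. The first term of $\widehat\J$ and the terms with $k<j$ depend only on times before $\tau_j$. The claim follows from the minimality of $(I',\bv)$ and from $\Gamma_k\ge0$.
\end{proof}

For a sequence $b_j\ge0$, call an index $j$ \emph{dominant} if $b_k\le2^{-(k-j)/4}b_j$ for all $k\ge j$. At such an index, $\sum_{k\ge j}b_k\le Cb_j$.

\begin{lemma}\label{dominant}
Let $\Delta$ correspond to a modulus in \eqref{table}. Suppose that $2^{j/4}b_j\to0$ and $\sum_j2^j\Delta(b_j)^2=\infty$. If $\Delta(b_j)^2\le C(L_j^2+2^{-5j/4})$ for all large dominant $j$, then $\bv\notin\Leb^2_\V$.
\end{lemma}

\begin{proof}
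Given $j$, choose $k\ge j$ maximizing $2^{k/4}b_k$. Then $k$ is dominant, and \eqref{scaling} gives $2^j\Delta(b_j)^2\le2^{-(k-j)/2}\,2^k\Delta(b_k)^2$. Hence the series still diverges when restricted to dominant indices, and so $\sum_j2^jL_j^2=\infty$. On the other hand,
\[
2^{j/2}L_j\le\sum_{k\ge j}2^{-(k-j)/2}\|\bv\|_{\Leb^2(A_k;\V)}.
\]
Young's inequality gives $\sum_j2^jL_j^2\le C\|\bv\|^2_{\Leb^2_\V}$.
\end{proof}

\subsection{Sharpness of the existence criterion}

\begin{theorem}[Sharpness]\label{sharp}
Let $\V$ be nondegenerate, and consider either of the following cases.
\begin{enumerate}[(a)]
\item $\T_t=\T$ is independent of time and $\|\T u\|_\Y\simeq\|u\|_*=\|u\|_{H^{-\sigma}}$, where $0\le\sigma\le\frac12$.
\item $\T_t$ is any family satisfying the standing assumptions with $1<p\le N'$, and $\|\cdot\|_*=\|\cdot\|_{\Leb^p}$.
\end{enumerate}
Let $2\le r<\infty$, let $\bar g\in\Leb^r([0,1];\Y)$ be nontrivial, and let $a_j\ge0$ satisfy \eqref{Lr} and $\sum_j2^j\Delta(a_j)^2=\infty$. Then, for all large $n$, there are operators $\T^n$ and data $g^n$ for which \eqref{model} has no solution, with
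\[
g^n\to\bar g\ \text{ in }\Leb^r,\qquad a_j(g^n)\le a_j+C2^{-j}\quad(j\ge n).
\]
In case (a), $\T^n=\T$. In case (b), $\T^n_t$ is $\T_t$ with one additional scalar measurement of norm at most $1/n$, and $\bar g$ is extended by zero.
\end{theorem}

\begin{proof}
Use the corresponding case of Section~\ref{construction}, with $S_j=\Id$ in (a). In both cases $\Gamma_j\simeq\|[f]_j\|_*$. Let $(I,\bv)$ be any relaxed minimizer for $(\T^n,g^n)$, and apply Lemma~\ref{simple} with $\Sigma_0=\Sigma=(-M,M)$. The final frame $u$ is nonconstant and takes finitely many values, so we can take $\bw$ from Lemma~\ref{lower}. Lemma~\ref{upper} gives $\Gamma_k(I',\bv)\le C\omega(L_j)$ for $k\ge j$.

Let $j$ be large and dominant for the sequence $a_j$, with $a_j>0$. For small $\delta$, Lemma~\ref{compare} yields
\[
a_j\omega(\delta)\le C\big(\delta^2+L_j^2+a_j\omega(L_j)\big).
\]
Take $\delta=\kappa\Delta(a_j)$ with $0<\kappa<1$. By \eqref{scaling}, the left side is at least $\kappa\Delta(a_j)^2$. Fixing $\kappa$ small, we obtain
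\[
\Delta(a_j)^2\le C\big(L_j^2+a_j\omega(L_j)\big).
\]
If $L_j=\vartheta\Delta(a_j)$ with $\vartheta\le1$, then \eqref{scaling} gives $1\le C(\vartheta^2+\vartheta^{1/2})$. Consequently,
\begin{equation}\label{length}
L_j\ge c\,\Delta(a_j)\qquad\text{for all large dominant }j.
\end{equation}
By Lemma~\ref{dominant}, $\bv\notin\Leb^2_\V$. The relaxed minimizer was arbitrary, so Proposition~\ref{relaxed}(iv) shows that \eqref{model} has no solution.
\end{proof}

\begin{corollary}\label{generic}
Let $\V$ be nondegenerate.
\begin{enumerate}[(i)]
\item Let $1<p\le N'$ and $r\ge2$. Problem \eqref{model} has a solution for every $\Y$, every family $\T_t$ satisfying the standing assumptions and every $g\in\Leb^r([0,1];\Y)$ if and only if $r>2p$.
\item Let $\T$ be as in Theorem~\ref{sharp}(a), and let $2\le r\le4/(1+2\sigma)$. The nontrivial data for which \eqref{model} has a solution form a meagre subset of $\Leb^r([0,1];\Y)$.
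\end{enumerate}
\end{corollary}

\begin{proof}
If $\omega(\delta)=\delta^\alpha$ with $\alpha<1$, take $a_j=(2^j(j+1))^{\alpha/2-1}$. Then \eqref{Lr} holds for $r\le2/\alpha$, and $2^j\Delta(a_j)^2=1/(j+1)$. In the logarithmic case, take $a_j=2^{-j/2}/(j+1)$. Then \eqref{Lr} holds for $r=2$, and $2^j\Delta(a_j)^2\simeq1/(j+1)$. Part (i) follows from Theorem~\ref{sharp}(b) and Corollary~\ref{suff}.

For (ii), let $\mathcal F_k$ be the set of data that have a solution with $\|\bv\|_{\Leb^2_\V}\le k$. It is closed, by Proposition~\ref{relaxed} and weak lower semicontinuity of the norm. By Theorem~\ref{sharp}(a), no nontrivial datum is an interior point of $\mathcal F_k$. The data in question therefore lie in the union of the nowhere dense sets $\partial\mathcal F_k$, $k\in\mathbb N$.
\end{proof}

The X-ray transform over all lines satisfies $\|\T u\|_{\Leb^2}\simeq\|u\|_{H^{-1/2}}$ for functions supported in $\Omega$ \cite[Theorem II.5.1]{Natterer}. By Sobolev embedding it is bounded on $\Leb^{4/3}$ if $N=2$, and on $\Leb^{3/2}$ if $N=3$. Thus Corollaries~\ref{suff}(iii) and \ref{generic}(ii) apply to it. For $N=2$ this is the Radon transform, which satisfies all the hypotheses of \cite{WC}. For planar denoising, $\T=\Id$, the critical exponent is $r=4$.

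\begin{remark}
The proof of \eqref{length} does not use the divergence of the series. Taking $a_j=2^{-j}$ gives bounded data $g^n$, for which \eqref{model} has solutions. Every index is now dominant, so the mean speed of every solution over $[\tau_j,1]$ is at least $c2^j\Delta(2^{-j})$ for large $j$. This tends to infinity, at the rate $\sqrt j$ for the X-ray transform. Thus the optimal velocity can be unbounded at the final time even for bounded data.
\end{remark}

Nonexistence is also visible in the solutions provided by the theorem of \cite{WC}.

\begin{corollary}\label{gates}
Let $\T_t=\T$ be independent of time, and suppose that \eqref{model} has no solution for $g\in\Hs$. Let $(I^T,\bv^T)$ solve the time-discretized problem with $t_i=i/T$, the $i$th datum being the mean of $g$ over $(t_{i-1},t_i)$. Then $\|\bv^T\|_{\Leb^2_\V}\to\infty$ as $T\to\infty$.
\end{corollary}

\begin{proof}
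The discrete functional can be written as
\[
\J_T(I,\bv)=\int_0^1\Big(\|\T f_{\lceil tT\rceil/T}-g^T_t\|^2+\mu_2W_T(t)\|\bv_t\|_\V^2\Big)dt+\mu_1\TV(I),
\]
where $g^T\to g$ in $\Hs$ and $0\le W_T(t)-(1-t)\le1/T$. Hence $\J_T\to\J$ pointwise on $\X\times\Leb^2_\V$.

Suppose that $\bv^T$ is bounded in $\Leb^2_\V$ along a subsequence. As in Proposition~\ref{relaxed}(i), a further subsequence of the pairs converges to some $(I,\bv)\in BV(\Omega)\times\Leb^2_\V$. By \eqref{transport}, their frames at times $\lceil tT\rceil/T$ and $t$ differ by $O(T^{-1/2})$ in $\Leb^1$. The frames are bounded in $\Leb^{N'}$, so lower semicontinuity gives
\[
\J(I,\bv)\le\liminf_T\J_T(I^T,\bv^T)\le\inf_{\X\times\Leb^2_\V}\J.
\]
By Proposition~\ref{relaxed}(iv), $(I,\bv)$ solves \eqref{model}, a contradiction.
\end{proof}

\subsection{One projection at a time}

We finally treat sparse sampling, where the operator is not bounded below in any Sobolev norm. Let $N=p=2$ and $\Y=\Leb^2(\R)$. For a unit vector $\theta$, let $R_\theta$ push functions and measures forward under $x\mapsto x\cdot\theta$. This is the parallel-beam projection, and it is bounded from $\Leb^2(\Omega)$ to $\Y$ uniformly in $\theta$.

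\begin{theorem}\label{scanner}
Assume that $\mathscr C_c^\infty(\Omega,\R^2)\subset\V\hookrightarrow\mathscr C_0^2$. Let $\T_t=R_{\theta(t)}$, where $\theta:[0,1]\to\mathbb S^1$ is Lipschitz and nonconstant. Let $B\Subset\Omega$ be a disc, put $g^\dagger_t=\T_t1_B$, and fix $\mu_2>0$. For every sufficiently small $\mu_1>0$, the data for which \eqref{model} has a solution form a meagre subset of the ball $\mathcal U=\{g:\|g-g^\dagger\|_\Hs<\mu_1\}$.
\end{theorem}

\begin{proof}
\emph{Step 1: level sets close to the disc.} Choose open discs $B\Subset B'\Subset B''\Subset\Omega$. By lower semicontinuity of the perimeter in $B'$, there is $\epsilon>0$ such that every set $E\subset\Omega$ with
\begin{equation}\label{near}
\|1_E-1_B\|_{\Leb^1}<\epsilon,\qquad\Per(E)<\Per(B)+\epsilon
\end{equation}
has positive perimeter in $B'$, and perimeter less than $\operatorname{dist}(B',\partial B'')$ in $\Omega\setminus B'$. If $\partial E\cap\Omega$ is a $\mathscr C^1$ curve, a component of it that meets $B'$ cannot reach $\partial B''$. Such a component is therefore compact.

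For a datum in $\mathcal U$, comparison with $(1_B,0)$ shows that a relaxed minimizer has $\J(I,\bv)\le\mu_1^2+\mu_1\Per(B)$. Along any sequence with $\mu_1\to0$, we thus have
\[
\E(\bv)\to0,\qquad F(I,\bv)\to g^\dagger,\qquad\TV(I)\le\Per(B)+\mu_1.
\]
The templates are bounded in $BV(\Omega)$, and each limit point has the same projections as $1_B$ for an arc of directions. By the Fourier slice theorem and analyticity of the Fourier transform, it equals $1_B$. Hence the level sets $E_s=\{I>s\}$ satisfy
\[
\int_0^1\|1_{E_s}-1_B\|_{\Leb^1}ds\to0,\qquad\int_0^1\Per(E_s)\,ds\le\Per(B)+\mu_1.
\]
By Markov's inequality, if $\mu_1$ is small, then for every relaxed minimizer with datum in $\mathcal U$, the set $E_s$ satisfies \eqref{near} for a set of levels of positive measure. Fix such a $\mu_1$. In particular, all data in $\mathcal U$ are nontrivial.

\emph{Step 2: regular edges.} Fix $\bar g\in\mathcal U$ and apply case (a) of Section~\ref{construction} with $r=2$ and $a_j=2^{-j/2}/(j+1)$. Use a basis of $\Y$ consisting of bounded functions. Let $S_j$ be convolution with the standard mollifier $\chi_{\varepsilon_j}$, where $\varepsilon_j=2^{-j/6}$. For large $n$ we have $g^n\in\mathcal U$. Let $(I,\bv)$ be any relaxed minimizer for $g^n$. As in Corollary~\ref{generic}(ii), it suffices to prove that $\bv\notin\Leb^2_\V$.

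Put $z=\rho-\Pi_n(F(I,\bv)-\bar g)$. Since $\|y_j\|_{\Leb^\infty}\le C\varepsilon_j^{-1/2}$, we have $\int_0^1\|z_t\|_{\Leb^\infty}dt<\infty$. Since $\bv\in\Leb^1_\V$, the function
\[
\eta(x)\triangleq2\int_0^1z_t\big(\theta(t)\cdot\phi_t^{\bv}(x)\big)\det\nabla\phi_t^{\bv}(x)\,dt
\]
is bounded. It satisfies $\int\eta h\,dx=2\langle z,F(h,\bv)\rangle_\Hs$. Define $G(h)=\mu_1\TV(h)-\int\eta h\,dx$. By Lemma~\ref{touch} and \eqref{slack}, we may compare $I$ in $\widetilde\J$ with $I+sh$ and $(1-s)I$ for small $s>0$. This gives $G(h)\ge0$ for all $h\in\X$, and $G(I)=0$. In particular $\int\eta\,dx=0$, and the coarea formula gives $G(1_{E_s})=0$ for $s$ in a set $\Sigma\subset(-M,M)$ of full measure.

For $s\in\Sigma$, the set $E_s$ therefore minimizes $\mu_1\Per(E)-\int_E\eta\,dx$. In the plane, a minimizer of this functional with bounded $\eta$ has a representative whose boundary in $\Omega$ is a $\mathscr C^1$ curve \cite[Theorems 21.8 and 28.1]{Maggi}. Writing it locally as a graph $\gamma$, the first variation gives
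\[
\big|\big(\gamma'/\sqrt{1+\gamma'^2}\big)'\big|\le\|\eta\|_{\Leb^\infty}/\mu_1
\]
in the sense of distributions. The curve is thus $\mathscr C^{1,1}$.

Apply Lemma~\ref{simple} with this $\Sigma$, and with $\Sigma_0$ the set of its levels satisfying \eqref{near}. The sets $G_i=\phi_1^{\bv}(E_{s_i})$ are nested and have $\mathscr C^{1,1}$ boundaries in $\Omega$, with outer normals $\nu_i$. The final frame satisfies
\[
Du=-2M\sum_i\lambda_i\,\nu_i\,\mathcal H^1|_{\partial G_i\cap\Omega},
\]
and $\partial G_1\cap\Omega$ has a compact component by Step 1.

\emph{Step 3: an edge tangent to the last rays.} Put $\theta_1=\theta(1)$ and
\[
\Lambda_j\triangleq\sup_{\|\bw\|_\V=1}\|S_jR_{\theta_1}(\bw\cdot Du)\|_\Y.
\]
We claim that
\begin{equation}\label{Lambda}
c\sqrt j\le\Lambda_j\le C2^{j/12}\qquad\text{for large }j.
\end{equation}
The upper bound follows from $\|\chi_{\varepsilon_j}\|_{\Leb^2}=C\varepsilon_j^{-1/2}$. For the lower bound, let $x_0$ maximize $x\cdot\theta_1$ on the compact component, and put $q_0=x_0\cdot\theta_1$. Since the $G_i$ are nested, all their boundaries through $x_0$ have the same outer normal $\nu$ there. Take $\bw=-\beta\nu$, where $\beta\ge0$ is a smooth bump with $\beta(x_0)>0$ and sufficiently small support. Then $\bw\cdot Du$ is a nonnegative measure.

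The curve is $\mathscr C^{1,1}$ and tangent to the line $x\cdot\theta_1=q_0$. The strip $|x\cdot\theta_1-q_0|\le h$ therefore has $\bw\cdot Du$-measure at least $c\sqrt h$ for $h\le h_0$. Hence the function $Q=S_jR_{\theta_1}(\bw\cdot Du)\ge0$ has integral at least $c\sqrt h$ over $[q_0-2h,q_0+2h]$ when $\varepsilon_j\le h\le h_0$. Hardy's inequality gives
\[
\|Q\|_{\Leb^2}^2\ge c\int_{\varepsilon_j}^{h_0}\Big(\frac1h\int_{q_0-2h}^{q_0+2h}Q\Big)^2dh\ge c\log\frac{h_0}{\varepsilon_j},
\]
which proves \eqref{Lambda}.

\emph{Step 4: linearization and comparison.} The operator $S_kR_\theta$ is integration against the $\Y$-valued kernel $(\theta,x)\mapsto\chi_{\varepsilon_k}(\cdot-x\cdot\theta)$. Its supremum and Lipschitz constant on $\mathbb S^1\times\Omega$ are at most $C\varepsilon_k^{-3/2}=C2^{k/4}$.

Consider a velocity $\tilde\bv$ on $[s,s']\subset A_k$ with $\int_s^{s'}\|\tilde\bv_t\|_\V dt\le\ell\le1$. Suppose that its frames there are $f_t=u\circ\Phi_t^{-1}$, with $\|\Phi_t-\Id\|_{\mathscr C^1}\le C\ell$. Then, in $\Y$,
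\begin{equation}\label{linear}
S_k(\T_{s'}f_{s'}-\T_sf_s)=-S_kR_{\theta_1}\Big(\Big(\int_s^{s'}\tilde\bv_t\,dt\Big)\cdot Du\Big)+O\big(2^{k/4}(\ell^2+2^{-k})\big).
\end{equation}
Indeed, replacing $\theta(s)$ and $\theta(s')$ by $\theta_1$ causes an error $O(2^{k/4}2^{-k})$. By \eqref{transport}, the left side then becomes
\[
-\int_s^{s'}\!\!\int_\Omega\chi_{\varepsilon_k}\big(\cdot-\Phi_t(x)\cdot\theta_1\big)\ \tilde\bv_t(\Phi_t(x))\cdot\operatorname{cof}\nabla\Phi_t(x)\,dDu(x)\,dt.
\]
Replacing $\Phi_t$ by the identity causes an error $O(2^{k/4}\ell^2)$.

Average \eqref{linear} over $s\in A_k^2$ and $s'\in A_k^4$. For $\tilde\bv=\bv$, $k\ge j$ and $\ell=L_j$, with $j$ large, we get
\[
\Gamma_k(I',\bv)\le\Lambda_kL_j+C2^{k/4}(L_j^2+2^{-k}).
\]
For $\tilde\bv=\bv^{j,\delta}$, with a unit vector $\bw$ attaining at least half of $\Lambda_j$, we get
\[
\Gamma_j(I',\bv^{j,\delta})\ge\tfrac12\Lambda_j\delta-C2^{j/4}(\delta^2+2^{-j}).
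\]
The constants do not depend on $\bw$. Put $b_k=a_k\Lambda_k$. Since $2^{k/4}a_k\le2^{-k/4}$, Lemma~\ref{compare} yields
\[
\tfrac12b_j\delta\le C\big(\delta^2+L_j^2+2^{-5j/4}\big)+L_j\sum_{k\ge j}b_k.
\]
If $j$ is large and dominant for the sequence $b_j$, take $\delta=\kappa b_j$ with $\kappa$ small and fixed. After absorbing the term $CL_jb_j$, we obtain $b_j^2\le C(L_j^2+2^{-5j/4})$. By \eqref{Lambda}, $2^{j/4}b_j\to0$ and $\sum_j2^jb_j^2=\infty$. Lemma~\ref{dominant} with $\Delta(b)=b$ shows that $\bv\notin\Leb^2_\V$.
\end{proof}

\section{Conclusion}

The existence theorem for the time-discretized Chen--Gris--\"Oktem model does not carry over to continuous time, even for the planar Radon transform. Condition \eqref{criterion} restores existence, and for nondegenerate velocity spaces it is sharp in the sense of Theorem~\ref{sharp}. It gives the threshold $r>2p$ for general operators on $\Leb^p$ with $1<p\le N'$, and a logarithmic condition for the X-ray transform. For the scanner of Theorem~\ref{scanner} we proved existence when $r>4$ and nonexistence when $r=2$; the exact exponent for that particular operator is not determined here. If velocities are instead allowed in the weighted space $\W$, the model has a minimizer for every square-integrable datum, with a bounded template and a flow that remains diffeomorphic up to the final time.

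\end{document}
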